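# A COUPLING THEOREM FOR KERNELS OF SUBGAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $H$ be the kernel of a $(k-m)\times k$ matrix with i.i.d. symmetric subgaussian entries. We couple $H$ with a Haar distributed $m$-dimensional subspace so that the expected operator norm distance between the two orthogonal projections is at most $C(m/k)\log^2(ek/m)$, where $C$ depends only on the subgaussian constant. Consequently, such kernels satisfy the almost isometric Dvoretzky–Milman theorem in every normed space, under the same condition on the dimension as in the Gaussian case. When $m\to\infty$ and $m=o(k)$, the span of the rows also satisfies Gordon's escape theorem with the Gaussian constant.

## 1. Introduction

Our starting point is the Gaussian form of the Dvoretzky–Milman theorem. Write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector of the appropriate dimension. For $T\subset\mathbb R^n$ put $\ell_*(T)=\mathbb E\sup_{t\in T}|\langle g,t\rangle|$, and for a normed space $E=(\mathbb R^k,\|\ \|_E)$ put $\ell(E)=\mathbb E\|g\|_E$.

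THEOREM 1.1: *Suppose that $\|x\|_E\le|x|$ on $\mathbb R^k$, and let $G$ be a standard Gaussian $k\times n$ matrix. Then, for an absolute constant $C$ and every $T\subset S^{n-1}$,*
$$\mathbb E\sup_{t\in T}\big|\,\|Gt\|_E-\ell(E)\big|\le C\ell_*(T).$$

This is due to Gordon [G1, G2]; see also Schechtman [S] and [V, Theorem 11.1.5]. It shows that a Haar distributed subspace of dimension $c\varepsilon^2\ell(E)^2$ is typically $(1+\varepsilon)$-Euclidean.

Mendelson and Tomczak-Jaegermann [MT] studied what remains of Theorem 1.1 for subgaussian matrices, and in particular for random signs. Their embedding is isomorphic and requires finite cotype. Neither restriction can be lifted for the range of a sign matrix $\Gamma$. In $\ell_1^k$ the norms of $\Gamma e_1$ and $\Gamma(e_1+e_2)/\sqrt2$ typically differ by a factor close to $\sqrt2$, and in $\ell_\infty^k$ the first $c\log k$ columns typically span an isometric copy of an $\ell_1$ space.

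Later work on arbitrary norms used products of two random matrices. Mendelson [M] obtained isomorphic embeddings in this way. Bartl and Mendelson [BM] obtained almost isometric ones in dimension $c\varepsilon^2\ell(E)^2/\log(1/\varepsilon)$, when one factor has rotation invariant rows and $\ell(E)^2\ge C\log k$. For recent isomorphic results in $\ell_q$ spaces see [ALSS].

We show that the obstructions disappear when a subgaussian matrix supplies the *equations* of the subspace. The reason has nothing to do with the norm: the kernel is itself very close to being Haar distributed. For subspaces of $\mathbb R^k$ set
$$\operatorname{gap}(H,H')=\|P_H-P_{H'}\|,$$
the operator norm distance between the orthogonal projections. Let $\mathcal G_{k,m}$ be the Grassmann manifold of $m$-dimensional subspaces of $\mathbb R^k$.

THEOREM 1.2: *For every $L$ there are $c,C>0$ with the following property. Let $\xi$ be a symmetric random variable with $\mathbb E\xi^2=1$ and $\mathbb E\exp(\xi^2/L^2)\le2$. Let $1\le m<k$, let $A$ be a $(k-m)\times k$ matrix whose entries are independent copies of $\xi$, and set $H=\ker A$.*

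(i) *There is a coupling of $H$ with a Haar distributed $H_0\in\mathcal G_{k,m}$ such that*
$$\mathbb E\operatorname{gap}(H,H_0)\le C\,\frac mk\,\log^2\frac{ek}{m}.$$

(ii) *There is a coupling, possibly a different one, such that*
$$\mathbb P\big(\operatorname{gap}(H,H_0)>Ce^{-ck/m}\big)\le \frac{Cm}{\sqrt k}.$$

For random signs, every coupling has a gap of at least $c2^{-k/m}$ with probability at least $1/2$ (Remark 3.5). Thus the range $m=o(k)$, in which (i) tends to zero, cannot be enlarged, and the scale in (ii) is correct up to the constant in the exponent.

The geometry of a Haar distributed subspace fluctuates on the scale $\sqrt{m/k}$, and the error in (i) is of smaller order. This allows one to transfer theorems from $H_0$ to $H$. In the three corollaries below, $A$ and $H$ are as in Theorem 1.2 and the constants depend only on $L$.

COROLLARY 1.3: *Suppose that $\|x\|_E\le|x|$ on $\mathbb R^k$, and let $M$ be the mean of $\|\ \|_E$ over $S^{k-1}$. Then*
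$$\mathbb E\sup_{x\in H\cap S^{k-1}}\big|\,\|x\|_E-M\big|\le C\sqrt{m/k}.$$
*In particular, if $0<\varepsilon,p<1$ and $m\le cp^2\varepsilon^2\ell(E)^2$, then with probability at least $1-p$,*
$$(1-\varepsilon)M|x|\le\|x\|_E\le(1+\varepsilon)M|x|\qquad\text{for all }x\in H.$$

So a single matrix of random signs gives the almost isometric theorem, with no cotype assumption and no logarithmic loss. Projecting onto $H$ also corrects the operators of [MT] on arbitrary sets.

COROLLARY 1.4: *Let $E,M,\varepsilon,p$ be as above and $T\subset S^{n-1}$. Let $\Gamma$ be a $k\times n$ matrix, independent of $A$, with independent, symmetric, isotropic, $L$-subgaussian rows. If $\ell_*(T)\le cp\varepsilon\sqrt m$ and $\sqrt m\le cp\varepsilon\,\ell(E)$, then with probability at least $1-p$,*
$$(1-\varepsilon)M\sqrt m\le\|P_H\Gamma t\|_E\le(1+\varepsilon)M\sqrt m\qquad\text{for all }t\in T.$$

A suitable $m$ exists once $\ell_*(T)\le c'p^2\varepsilon^2\ell(E)$. For fixed $\varepsilon$ and $p$ this is the Gaussian condition, although Theorem 1.1 needs only the first power of $\varepsilon$.

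The last corollary concerns $H^\perp$, the span of the rows of $A$.

COROLLARY 1.5: *Let $0<\varepsilon<1$ and let $T\subset S^{k-1}$ satisfy $\ell_*(T)\le(1-\varepsilon)\sqrt m$. With probability at least*
$$1-Ce^{-c\varepsilon^2m}-C\varepsilon^{-1}\sqrt{m/k}\,\log^2(ek/m),$$
*every $t\in T$ is at distance at least $(\varepsilon/12)\sqrt{m/k}$ from the span of the rows of $A$.*

Escape theorems for a subspace defined by $m$ subgaussian equations appear in [MPT] and [OT]. Here the subspace is instead spanned by $k-m$ random vectors.

The closest predecessor of Theorem 1.2 known to us concerns $m=1$. Nguyen and Vu [NV] proved, among other things and without assuming symmetry, that $k^c$ coordinates of the normal to a random hyperplane are jointly asymptotically Gaussian. Theorem 1.2 describes the whole kernel, in every dimension $m=o(k)$.

The proof follows Lindeberg's scheme and replaces the rows of $A$ by Gaussian ones. The Gaussian rows already present average the test function so strongly that the errors are summable. To use this averaging for discrete entries we need a local limit theorem for a projection of one row. Its arithmetic input comes from the method of Rudelson and Vershynin [RV1, RV2].

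Throughout, $c,C$ denote positive constants that depend only on $L$ and need not be the same at each occurrence. We write $X$ for a vector in $\mathbb R^k$ with independent coordinates distributed as $\xi$, and $y_I$ for the restriction of $y$ to a set $I$ of coordinates. For complex vectors, $w\cdot w'=\sum w_aw'_a$ is the bilinear product. Recall that $\operatorname{gap}(H,H')=\max\{\operatorname{dist}(x,H):x\in H',\,|x|=1\}$ if the two dimensions agree, and that the gap equals $1$ otherwise.

## 2. Preliminaries – Gaussian averages

We first recall the Segal–Bargmann description of $L_2(\gamma)$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^N$; see [J]. Let $\zeta=(g+ig')/\sqrt2$, with $g'$ an independent copy of $g$. For an entire function $F$ on $\mathbb C^N$ with real Taylor coefficients, let $F_d$ be its homogeneous part of degree $d$ and set $\|F\|^2=\mathbb E|F(\zeta)|^2$. Then
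$$\mathbb E|F(\sqrt\rho\,\zeta)|^2=\sum_d\rho^d\|F_d\|^2 .$$
For this norm, multiplication by $w_i$ is adjoint to $\partial_i$. By the equivalence of moments of Gaussian polynomials, $\|FF'\|\le C\|F\|\|F'\|$ for polynomials of degree at most $10$.

Replacing each monomial by the corresponding product of monic Hermite polynomials defines an isometry $F\mapsto\widehat F$ onto $L_2(\gamma)$. It fixes harmonic polynomials and satisfies
$$\widehat{w_iF}=(x_i-\partial_i)\widehat F,\qquad \widehat{\partial_iF}=\partial_i\widehat F. \tag{2.1}$$
If $g_1,g_2$ are standard Gaussian vectors with correlation $\rho$, then $\mathbb E\widehat F(g_1)\widehat F(g_2)=\sum_d\rho^d\|F_d\|^2$.

The *transform* of a random vector $z$ is $F(w)=\mathbb E\exp(w\cdot z-w\cdot w/2)$. If $z$ has a density $q\in L_2(\gamma)$ with respect to $\gamma$, then $q=\widehat F$.

The first lemma quantifies the averaging produced by Gaussian rows. Part (a) is the second moment computation familiar from hidden direction models [DKS]. Part (b) uses the eigenvalues of the spherical Radon transform, whose decay was exploited by Klartag and Regev [KR].

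LEMMA 2.1: *Let $N=m+l$ with $m,l\ge1$, and put $\lambda=m/(lN)$. Let $\Phi$ be a bounded measurable function on $\mathcal G_{N,m}$ with variance $\nu^2$ under the Haar measure. For independent standard Gaussian vectors $g_2,\dots,g_l$ define*
$$\bar\Phi(x)=\mathbb E\,\Phi\big(\{x,g_2,\dots,g_l\}^\perp\big),\qquad \Lambda(F)=\mathbb E\,\bar\Phi(g)\widehat F(g).$$

(a) *If $F(0)=0$, $\|F\|<\infty$, and $\theta$ is one coordinate of a uniform point of $S^{l-1}$, then*
$$\Lambda(F)^2\le\nu^2\sum_d\mathbb E|\theta|^d\,\|F_d\|^2 .$$

(b) *If $F$ is homogeneous of degree $d$, then*
$$|\Lambda(F)|\le C\nu\lambda\times\begin{cases}\|F\|+\|\Delta F\|,&d=4,\\ \|F\|,&d=6,\\ l^{-1/2}\|F\|,&d=8,10.\end{cases}$$

*Proof.* We may assume that $\Phi$ has mean zero. Let $B$ be a standard Gaussian $N\times l$ matrix and $W$ its range. Multiplying $B$ on the right by an orthogonal matrix changes neither its law nor its range. Hence, for $u$ uniform on $S^{l-1}$,
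$$\Lambda(F)=\mathbb E\big[\Phi(W^\perp)\,\mathbb E_u\widehat F(Bu)\big].$$
If $u'$ is an independent copy of $u$, the second moment of $\mathbb E_u\widehat F(Bu)$ equals $\sum_d\mathbb E\langle u,u'\rangle^d\|F_d\|^2$. Now (a) follows from the Cauchy–Schwarz inequality.

For (b), suppose first that $F$ is harmonic of degree $d=2j$, with $1\le j\le5$. For a subspace $U$, let $\operatorname{Av}_UF$ be the mean of $F$ over the unit sphere of $U$, and let $\Delta_U$ be the Laplacian along $U$. With $(a)_j=a(a+1)\cdots(a+j-1)$,
$$2^j(\dim U/2)_j\operatorname{Av}_UF=\mathbb EF(P_Ug)=\frac{\Delta_U^jF}{2^jj!}.$$
Since $F$ is harmonic, replacing $U$ by $U^\perp$ multiplies the right side by $(-1)^j$. Apply this to $W$, and then to the line through a uniform point $v\in S^{N-1}$. Since $\mathbb E[\operatorname{Av}_WF\operatorname{Av}_{W^\perp}F]=\mathbb E[F(v)\operatorname{Av}_{v^\perp}F]$, we get
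$$\mathbb E(\operatorname{Av}_WF)^2=\frac{(m/2)_j}{(l/2)_j}\cdot\frac{(1/2)_j}{((N-1)/2)_j}\,\mathbb EF(v)^2\le C\lambda^j\,\mathbb EF(v)^2 .$$
Moreover, $\Lambda(F)=\mathbb E|g|^d\;\mathbb E[\Phi(W^\perp)\operatorname{Av}_WF]$ and $\|F\|^2=\mathbb E|g|^{2d}\;\mathbb EF(v)^2$. Therefore
$$|\Lambda(F)|\le C\nu\lambda^{d/4}\|F\|\qquad\text{for harmonic }F. \tag{2.2}$$

A general homogeneous $F$ has an orthogonal decomposition $F=F^\circ+(w\cdot w)F'$ with $F^\circ$ harmonic. The self-adjoint operator
$$F'\mapsto\Delta\big((w\cdot w)F'\big)=(2N+4d-8)F'+(w\cdot w)\Delta F'$$
is at least $2N$ times the identity. Thus
$$\|F'\|\le\|F\|/\sqrt{2N},\qquad \|F'\|\le\|\Delta F\|/(2N). \tag{2.3}$$

The function $\bar\Phi$ is invariant under dilations. Hence, for a polynomial $h$, the integral $\int\bar\Phi(x)h(sx)s^Ne^{-s^2|x|^2/2}dx$ does not depend on $s>0$. Differentiating at $s=1$ shows that $\bar\Phi$ is orthogonal in $L_2(\gamma)$ to $\sum_i(x_i-\partial_i)(x_ih)$. For $h=\widehat{F'}$, (2.1) turns this into
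$$\Lambda(F)=\Lambda(F^\circ)-(d-2)\Lambda(F'). \tag{2.4}$$

Let $\nu b_d$ be the norm of $\Lambda$ on homogeneous polynomials of degree $d$. By (2.2)–(2.4), $b_2\le C\sqrt\lambda$, and $b_d\le C\lambda^{d/4}+Cb_{d-2}/\sqrt N$ for $d=4,6,8,10$. Since $N^{-2}\le\lambda\le1/l$, we obtain in turn
$$b_4\le C\big(\lambda+\sqrt{\lambda/N}\big),\qquad b_6\le C\lambda,\qquad b_8,\,b_{10}\le C\lambda/\sqrt l .$$
For $d=4$, use instead the second inequality in (2.3), together with $b_2/N\le C\lambda$. ∎

The next lemma converts an $L_2$ bound on a density into a coupling of matrices. It combines the triangular transport used by Talagrand [Ta] with a decoupling argument as in [BT].

LEMMA 2.2: *Let $z$ be the sum of a bounded centered random vector in $\mathbb R^N$ and an independent Gaussian vector $\eta g$, where $0<\eta<1$. Assume that $z$ is $C$-subgaussian and that its density $q$ with respect to $\gamma$ satisfies $\mathbb Eq(g)^2\le e^s$. Then the matrix $Z$ whose columns are $r$ independent copies of $z$ can be coupled with a standard Gaussian $N\times r$ matrix $G$ so that*
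$$\mathbb E\|Z-G\|^2\le C'(s+r).$$

*Proof.* Write $\gamma(x)$ for the Gaussian density. Let $\tau$ be the increasing triangular (Knothe) map carrying $\gamma$ to the law of $z$, so that $q(\tau x)\gamma(\tau x)\prod_i\partial_i\tau_i(x)=\gamma(x)$. The map $\tau'=(\mathrm{id}+\tau)/2$ is also increasing and triangular, hence $\int\gamma(\tau'x)\prod_i\partial_i\tau'_i(x)\,dx\le1$. In addition,
$$\partial_i\tau'_i\ge\sqrt{\partial_i\tau_i},\qquad \gamma(\tau'x)=\sqrt{\gamma(x)\gamma(\tau x)}\;e^{|\tau x-x|^2/8}.$$
Realize $z$ as $\tau g$. These relations give $\mathbb E[e^{|z-g|^2/8}q(z)^{-1/2}]\le1$. Since $\mathbb Eq(z)=\mathbb Eq(g)^2$, the Cauchy–Schwarz inequality yields $\mathbb Ee^{|z-g|^2/16}\le e^{s/4}$.

Couple the $r$ columns independently in this way, and let $B=Z-G$. The columns $b_j$ of $B$ are independent, centered and subgaussian, and $\mathbb E\max_j|b_j|^2\le4s+16\log r$.

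Let $I$ be a uniformly chosen subset of $\{1,\dots,r\}$, and let $B_I$ be $B$ with the columns outside $I$ set to zero. The off-diagonal part of $B^{\mathsf T}B$ is $4\,\mathbb E_IB_I^{\mathsf T}B_{I^c}$. Given $I$ and $B_{I^c}$, the variable $\langle B_Ix,B_{I^c}y\rangle$ is $C\|B_{I^c}\|$-subgaussian for all $x,y\in S^{r-1}$. A union bound over a $1/4$-net gives $\mathbb E\|B_I^{\mathsf T}B_{I^c}\|\le C\sqrt r\,\mathbb E\|B\|$. Hence
$$\mathbb E\|B\|^2\le4s+16\log r+C\sqrt r\,\mathbb E\|B\|,$$
which implies the claim. ∎

We also need some estimates for a single entry. Put
$$\varphi(w)=e^{-w^2/2}\,\mathbb Ee^{w\xi}\quad(w\in\mathbb C),\qquad \omega(y)=1-|\mathbb Ee^{iy\xi}|^2\quad(y\in\mathbb R),$$
and $\Omega(y)=\sum_a\omega(y_a)$ for $y\in\mathbb R^k$.

LEMMA 2.3: *There is $\delta=\delta(L)\in(0,1/2]$ such that the following hold.*

(a) *$|\varphi(w)|\le e^{C|w|^2}$ on $\mathbb C$. On $|w|\le\delta$ we have $\varphi=e^\psi$, where $\psi$ is even and holomorphic and $|\psi(w)|\le\min(C|w|^4,|w|^2/8)$.*

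(b) *$|\mathbb Ee^{(x+iy)\xi}|^2\le\exp\big(\tfrac54x^2+Cx^21_{\{|x|>\delta\}}-\omega(y)/2\big)$ for real $x,y$.*

(c) *$\Omega(y)\ge c\inf_{c\le s\le C}\operatorname{dist}(sy,\mathbb Z^k)^2$ for $y\in\mathbb R^k$.*

*Proof.* Part (a) holds because $\mathbb Ee^{x\xi}\le e^{Cx^2}$ and $\varphi$ is even with $\varphi(w)=1+O(w^4)$.

Let $\xi'$ be an independent copy of $\xi$. By symmetry,
$$(\mathbb Ee^{x\xi})^2-|\mathbb Ee^{(x+iy)\xi}|^2=\mathbb E\big[\cosh(x(\xi+\xi'))\,\big(1-\cos(y(\xi-\xi'))\big)\big]\ge\omega(y).$$
For $|x|\le\delta$, part (a) gives $(\mathbb Ee^{x\xi})^2\le e^{5x^2/4}\le2$, and (b) follows. For $|x|>\delta$ it suffices to enlarge $C$, since $\omega\le1$.

Finally, $\Omega(y)\ge8\,\mathbb E\operatorname{dist}\big((\xi-\xi')y/2\pi,\mathbb Z^k\big)^2$. The Paley–Zygmund and Chebyshev inequalities give $\mathbb P(1\le|\xi-\xi'|\le C)\ge c$, which proves (c). ∎

Two further results will be quoted. The first is the geometric Brascamp–Lieb inequality, in its form for projections of rank two [Ba]. Let $V\subset\mathbb R^k$ be a subspace, let $\alpha_a=|P_Ve_a|^2$, and let $w$ be a multiple of the standard complex Gaussian vector in $V+iV$. For measurable $h:\mathbb C\to[0,\infty)$ with $h(0)=1$,
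$$\mathbb E\prod_{a=1}^kh(w_a)\le\prod_{\alpha_a>0}\big(\mathbb E\,h(w_a)^{1/\alpha_a}\big)^{\alpha_a}. \tag{2.5}$$
The second is [RV2, Theorem 1.1]. For $A$ as in Theorem 1.2 and $t>0$,
$$\mathbb P\Big(s_{\min}(A^{\mathsf T})\le t\big(\sqrt k-\sqrt{k-m-1}\big)\Big)\le(Ct)^{m+1}+e^{-ck}. \tag{2.6}$$

## 3. The main result

The proof of Theorem 1.2 has three parts: a regularity property of random kernels, a local limit theorem on regular subspaces, and an estimate for the replacement of one row.

In this section $k$ is larger than a constant depending on $L$, and $2\le N\le c_0k$. The small constant $c_0$ is chosen last, and the other constants do not deteriorate when it is decreased. In particular, a factor $C^N$ can always be absorbed into $e^{-ck}$.

*Definition 3.1:* Put $\beta(s)=K(s/k)\log(ek/s)$ and $R=\sqrt k\,e^{\kappa'k/N}$. An $N$-dimensional subspace $V\subset\mathbb R^k$ is **regular** if

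(R1) $|y_I|^2\le\beta(s)|y|^2$ for all $y\in V$, all integers $N\le s\le k$ and all sets $I$ with $|I|\le s$;

(R2) $\operatorname{dist}(y,\mathbb Z^k)\ge\min(|y|/2,\kappa\sqrt k)$ for all $y\in V$ with $|y|\le R$.

The constants $K\ge1$ and $\kappa,\kappa'>0$ are fixed by the next lemma. A vector $y$ has at most $|y|^2/t^2$ coordinates of modulus larger than $t$. So (R1) has the following consequence: for all $t,\epsilon>0$ there is $b=b(t,\epsilon,K)>0$ such that
$$\sum_ay_a^21_{\{|y_a|>t\}}\le\epsilon|y|^2\qquad\text{if } y\in V,\ |y|^2\le bk,\ N\le bk. \tag{3.1}$$

LEMMA 3.2: *There are $K,\kappa,\kappa'$, depending only on $L$, with the following property. Consider $k-N$ independent rows, each distributed as $\sqrt{1-\eta^2}X+\eta g$ for some $\eta\in(0,1]$ that may depend on the row. Their orthogonal complement $V$ is regular with probability at least $1-k^{-10}$.*

*Proof.* Let $V_j$ be the orthogonal complement of the first $k-j$ rows, which almost surely has dimension $j$, and let $P_j$ be the projection onto it. Fix $y\in S^{k-1}$. If $Y$ is the next row, then
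$$|P_{j-1}y|^2=|P_jy|^2(1-\chi^2/Q),\qquad \chi=\langle Y,v\rangle,\quad Q=|P_jY|^2,$$
where $v\in V_j$ is a unit vector with $P_jy\in\mathbb Rv$. Conditionally on the previous rows, $\mathbb E\chi^2=1$, $\mathbb E\chi^4\le C$, $\mathbb EQ=j$, and
$$\operatorname{Cov}(\chi^2,Q)=2+(\mathbb EY_1^4-3)\sum_av_a^2|P_je_a|^2\le C.$$
Hence $W=\chi^2(2j-Q)_+/j^2$ satisfies $0\le W\le\chi^2/Q$, $\mathbb EW\ge1/j-C/j^2$ and $\mathbb EW^2\le C/j^2$. For $t\ge1$ this gives
$$\mathbb E(1-\chi^2/Q)^t\le\mathbb Ee^{-tW}\le\exp(-t/j+Ct^2/j^2).$$
Take an integer $t\in[N,k]$ and multiply these bounds over $t<j\le k$. Since $V\subset V_t$, we find $\mathbb E|P_Vy|^{2t}\le(Ct/k)^t$. Thus
$$\mathbb P\big(|P_Vy|^2>eCt/k\big)\le e^{-t},$$
and this is trivially true for $t>k$ as well.

For each $s\ge N$, apply this with $t=\lceil20s\log(ek/s)\rceil$ to $1/2$-nets of the spheres of all $s$-dimensional coordinate subspaces. The nets have at most $(5ek/s)^s$ points in total, so the probability of failure is at most $(ek/s)^{-17s}\le k^{-17}$. Otherwise $P_V$ has squared norm at most $Ct/k$ on each of these subspaces. Passing to adjoints, (R1) holds with probability at least $1-k^{-16}$.

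Property (R2) is proved by the argument of [RV2, Section 4], which we repeat because our rows need not have the same law. For $v\in S^{k-1}$ let
$$D(v)=\inf\{t>0:\operatorname{dist}(tv,\mathbb Z^k)<\min(t/2,\kappa\sqrt k)\}.$$
It suffices to show that $D(v)>R$ on $V\cap S^{k-1}$. In the rest of this proof, $c,c_1,C$ do not depend on $\kappa$. If (R1) holds, then (3.1) with $t=\epsilon=1/2$ gives $D(v)\ge c_1\sqrt k$ on $V\cap S^{k-1}$.

By Lemma 2.3(c),
$$|\mathbb Ee^{it\langle X,v\rangle}|\le e^{-\Omega(tv)/2}\le e^{-ct^2}+e^{-c\kappa^2k}\qquad\text{for }|t|\le cD(v).$$
Esseen's inequality therefore gives, for every row $Y$ and every $\epsilon>0$,
$$\mathbb P(|\langle Y,v\rangle|\le\epsilon)\le C\big(\epsilon+1/D(v)+e^{-c\kappa^2k}\big). \tag{3.2}$$
Here we condition on the Gaussian part of $Y$ if $\eta^2\le1/2$, and use its bounded density otherwise. Set $\kappa'=c\kappa^2$, with $c\le1$ as in (3.2).

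Fix $D\in[c_1\sqrt k,R]$ and put $\epsilon=4\kappa\sqrt k/D$. Every $v$ with $D\le D(v)<2D$ is within $\epsilon/2$ of $p/|p|$ for some nonzero $p\in\mathbb Z^k$ with $|p|\le3D$. This set of unit vectors therefore contains an $\epsilon$-net of itself with at most $(CD/\sqrt k)^k$ points.

Outside an event of probability $e^{-k}$, the matrix $B$ formed by the rows has norm at most $C\sqrt k$. If, in addition, $V$ meets the set, then $|Bv'|\le C\epsilon\sqrt k$ for some point $v'$ of the net. For large $k$, the first term in (3.2) dominates the other two at scale $\epsilon$ and above. By tensorization [RV1, Lemma 2.2], the probability that such a $v'$ exists is at most
$$(CD/\sqrt k)^k\,(C\kappa\sqrt k/D)^{k-N}\le C^k\kappa^{k/2}e^{\kappa'k}\le e^{-k},$$
provided that $\kappa$ is small enough. A union bound over at most $Ck$ dyadic values of $D$ finishes the proof. ∎

The second part is the local limit theorem. We use the notation of Section 2 in $V$, identified with $\mathbb R^N$, while $w_1,\dots,w_k$ denote the coordinates of $w\in V+iV$ in $\mathbb C^k$. With $P=P_V$, the transform of $PX$ is
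$$f(w)=\prod_{a=1}^k\varphi(w_a).$$

THEOREM 3.3: *There is $K_1=K_1(L)\ge1$ such that the following holds with $S_N=K_1N\beta(N)^2$. Let $V$ be regular of dimension $N$. By conditioning $PX$ on an event of probability at least $1-e^{-ck}$, one obtains a bounded symmetric vector $\tilde X$ whose transform $\tilde f$ satisfies, for $0<\rho<1$,*
$$\sum_{d\ge1}\rho^d\|\tilde f_d\|^2\le C\big(e^{\rho^4S_N}-1\big)+Ck^{-10}+(1-\rho)^{-N/2}e^{-ck}. \tag{3.3}$$

*Proof.* Write $\beta=\beta(N)$ and $w=x+iy=\sqrt\rho\,\zeta$. The left side of (3.3) is $\mathbb E|\tilde f(w)-1|^2$. We shall use the identities $|e^{-w\cdot w/2}|^2=e^{|y|^2-|x|^2}$ and $\mathbb Ee^{a|x|^2}=\mathbb Ee^{a|y|^2}=(1-a\rho)^{-N/2}$ for $a\le1$.

*Step 1: Truncation.* By Lemma 2.3(b) and (3.1), there is $c_2>0$ such that
$$|\mathbb E_Xe^{w\cdot X}|^2\le\exp\big(\tfrac32|x|^2-\Omega(y)/2\big)\qquad\text{if }|x|^2\le4c_2k. \tag{3.4}$$
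Let $\mathcal E=\{|PX|^2\le c_2k/4\}$. A union bound over a $1/2$-net of the sphere of $V$ gives $\mathbb P(\mathcal E^c)\le e^{-ck}$. Define $\tilde X$ by conditioning on $\mathcal E$, and let $\mathcal C=\{w:|x|^2\le c_2k\}$. We claim that
$$|\tilde f-f1_{\mathcal C}|^2\le C\exp\big(\tfrac78|x|^2+|y|^2-ck\big). \tag{3.5}$$
Outside $\mathcal C$ we have $2\langle x,\tilde X\rangle\le|x|^2$, so $|\tilde f|^2\le e^{|y|^2}$, which implies (3.5) there. On $\mathcal C$, Hölder's inequality with exponents $5/4$ and $5$, together with (3.4) at the point $5x/4$, gives
$$\big|\mathbb E_X\,e^{w\cdot X}\big(1_{\mathcal E}/\mathbb P(\mathcal E)-1\big)\big|^2\le C\exp\big(\tfrac{15}8|x|^2-ck\big).$$
This proves (3.5). Integrating it yields
$$\mathbb E|\tilde f-f1_{\mathcal C}|^2\le(1-\rho)^{-N/2}e^{-ck}. \tag{3.6}$$

*Step 2: The central ball.* Let $\mathcal B=\{w:|w|^2\le\delta^2N/\beta\}$, which lies in $\mathcal C$ when $c_0$ is small. Let $I=I(w)=\{a:|w_a|>\delta\}$. Then $|I|\le N$ on $\mathcal B$. Indeed, if $s=|I|>N$, then (R1) and $\beta(s)\le s\beta/N$ would give $\delta^2s<|w_I|^2\le\delta^2s$.

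Let $h$ equal $|\varphi|^4$ on the disc of radius $\delta$ and $1$ elsewhere. By Lemma 2.3(a) and the Cauchy–Schwarz inequality,
$$\big(\mathbb E|f|^21_{\mathcal B}\big)^2\le\mathbb E\prod_ah(w_a)\;\cdot\;\mathbb E\big[e^{C|w_I|^2}1_{\{|I|\le N\}}\big]. \tag{3.7}$$

The numbers $\alpha_a=|Pe_a|^2$ sum to $N$, and they are at most $\beta$ by (R1). The variable $w_a$ has the law of $\sqrt{\rho\alpha_a}\,\zeta_1$, where $\zeta_1$ is a standard complex Gaussian variable. On each circle $|w_a|=\text{const}\le\delta$, the function $(4/\alpha_a)\operatorname{Re}\psi(w_a)$ has mean zero, and its modulus is at most
$$b=\min\big(C\rho^2\alpha_a|\zeta_1|^4,\ |\zeta_1|^2/2\big).$$
The mean of its exponential over the circle is thus at most $1+b^2e^b$. Since $\mathbb E|\zeta_1|^8e^{|\zeta_1|^2/2}<\infty$, we obtain $\mathbb Eh(w_a)^{1/\alpha_a}\le1+C\rho^4\alpha_a^2$. By (2.5), the first factor in (3.7) is at most $\exp(C\rho^4N\beta^2)$.

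For a fixed set $J$ with $|J|\le N$, the covariance of $w_J$ has norm at most $\rho\beta$ by (R1). Hence $\mathbb E\exp(|w_J|^2/(2\rho\beta))\le2^{|J|}$. On $\{I=J\}$ we have $|w_J|^2\ge\delta^2|J|$, and $C\le1/(4\beta)$ when $c_0$ is small. Therefore
$$\mathbb E\big[e^{C|w_J|^2}1_{\{I=J\}}\big]\le\big(2e^{-\delta^2/(4\rho\beta)}\big)^{|J|}\le(C\rho^4\beta^4)^{|J|}.$$
Summing over $J$ bounds the second factor in (3.7) by $\exp(Ck\rho^4\beta^4)$. This is at most $\exp(C\rho^4N\beta^2)$, because $k\beta^2\le CN$.

The ball $\mathcal B$ and the law of $w$ are invariant under $w\mapsto e^{it}w$, so $\mathbb Ef1_{\mathcal B}=\mathbb P(\mathcal B)$. For a suitable $K_1$ we conclude that
$$\mathbb E|f-1|^21_{\mathcal B}=\mathbb E|f|^21_{\mathcal B}-\mathbb P(\mathcal B)\le e^{\rho^4S_N}-1+\mathbb P(\mathcal B^c). \tag{3.8}$$

*Step 3: The remaining region.* On $\mathcal C$, (3.4) gives $|f|^2\le\exp(|x|^2/2+|y|^2-\Omega(y)/2)$. By (R2) and Lemma 2.3(c),
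$$e^{-\Omega(y)/2}\le e^{-c|y|^2}+e^{-ck}+1_{\{|y|>cR\}}. \tag{3.9}$$
Put $s=\rho/(1-\rho)$ and $s_0=e^{\kappa'k/N}$, so that $R=s_0\sqrt k$. The law of $y$ weighted by $e^{|y|^2}$ is $(1-\rho)^{-N/2}$ times the law of $\sqrt{s/2}\,g$, where $g$ is standard Gaussian in $V$.

Suppose first that $s\le s_0$. Then $\mathbb P(\sqrt{s/2}\,|g|>cR)\le e^{-ck}$. So the last two terms in (3.9) contribute at most $(1-\rho)^{-N/2}e^{-ck}$ to $\mathbb E|f|^21_{\mathcal C\setminus\mathcal B}$. The first term contributes at most
$$\mathbb E\big[e^{|x|^2/2+(1-c)|y|^2}1_{\mathcal B^c}\big]\le C^Ne^{-c'N/\beta}\le Ck^{-10},$$
since $\beta$ is small and $N/\beta\ge ck/\log k$. For every $\rho$, the same computation gives $\mathbb P(\mathcal B^c)\le Ck^{-10}$.

Suppose now that $s>s_0$. The function $e^{-\Omega/2}$ is the characteristic function of a compound Poisson vector $U$. Hence
$$\mathbb E\exp\big(-\Omega(\sqrt{s/2}\,g)/2\big)=\mathbb Ee^{-s|PU|^2/4}$$
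is nonincreasing in $s$. By (3.9), its value at $s_0$ is at most $(cs_0)^{-N/2}+2e^{-ck}\le e^{-c'k}$. In both cases,
$$\mathbb E|f|^21_{\mathcal C\setminus\mathcal B}+\mathbb P(\mathcal B^c)\le Ck^{-10}+(1-\rho)^{-N/2}e^{-ck}. \tag{3.10}$$

Finally, write $\tilde f-1=(\tilde f-f1_{\mathcal C})+(f-1)1_{\mathcal B}+f1_{\mathcal C\setminus\mathcal B}-1_{\mathcal B^c}$ and combine (3.6), (3.8) and (3.10). ∎

From now on set
$$\eta=e^{-c_3k/m},\qquad\sigma=\sqrt{1-\eta^2},\qquad Y=\sigma X+\eta g,$$
where $c_3$ is one tenth of the constant $c$ in (3.3). On a regular subspace $V$, the law of $PY$ is within $e^{-ck}$ in total variation of the law of
$$z=\sigma\tilde X+\eta Pg.$$
The vector $z$ is symmetric and $C$-subgaussian, its transform is $\tilde f(\sigma w)$, and its density with respect to $\gamma$ is bounded. We can now estimate the effect of replacing one row.

LEMMA 3.4: *Let $V$ be regular of dimension $N=m+l$, where $l\ge1$ and $S_N\le l/4$. Let $\Phi$ be a measurable function on the $m$-dimensional subspaces of $V$ with values in $[0,1]$, and define $\nu,\lambda,\bar\Phi$ as in Lemma 2.1. Then*
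$$|\mathbb E\bar\Phi(PY)-\mathbb E\bar\Phi(Pg)|\le C\nu\lambda\sqrt{S_N}+Ck^{-5}.$$

*Proof.* Write $S=S_N$ and $\beta=\beta(N)$. We may replace $PY$ by $z$. Then
$$\mathbb E\bar\Phi(z)-\mathbb E\bar\Phi(Pg)=\sum_{d\ge2}\sigma^d\Lambda(\tilde f_d),$$
and only even degrees occur.

Consider first $d\le10$. In an orthonormal basis of $V$, each of the at most $k^{10}$ coefficients of $f_d$ is the mean of a Hermite polynomial of $PX$, divided by a product of factorials. By the Cauchy–Schwarz inequality, conditioning changes it by at most $Ce^{-ck}$. We may therefore replace $\tilde f_d$ by $f_d$.

Let $p_d(w)=\sum_aw_a^d$, and let $P_{ab}$ be the entries of $P$. They satisfy $|P_{ab}|\le\beta$ and $\sum P_{ab}^2=N$. Hence, for $4\le d\le10$,
$$\|p_d\|^2=d!\sum_{a,b}P_{ab}^d\le CS,\qquad \|\Delta p_4\|^2=288\sum_{a,b}P_{aa}P_{bb}P_{ab}^2\le CS.$$
Near the origin, $f=\exp\sum_a\psi(w_a)$. Thus $f_2=0$, while $f_4$ and $f_6$ are bounded multiples of $p_4$ and $p_6$. Likewise, $f_8$ is a combination of $p_8$ and $p_4^2$, and $f_{10}$ is a combination of $p_{10}$ and $p_4p_6$, with bounded coefficients. In particular,
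$$\|f_8\|^2+\|f_{10}\|^2\le C(S+S^2)\le CSl.$$
By Lemma 2.1(b), the degrees up to $10$ contribute at most $C\nu\lambda\sqrt S$.

For the higher degrees put $\Psi(\rho)=\sum_{d\ge12}\rho^d\|\tilde f_d\|^2$, and let $\epsilon(\rho)$ be the sum of the last two terms in (3.3). Let $\rho_1=\min(1/2,S^{-1/4})$, so that $\rho_1^{-8}\le Cl^2$. Since $S\ge k^{-2}$, (3.3) gives $\Psi(\rho_1)\le C\rho_1^4S$. For $\rho\le\rho_1$ use $\Psi(\rho)\le(\rho/\rho_1)^{12}\Psi(\rho_1)$. For $\rho>\rho_1$ use (3.3) and $e^{\rho^4S}-1\le\rho^{12}\rho_1^{-8}Se^{\rho^2S}$. In either case,
$$\Psi(\rho)\le Cl^2S\rho^{12}e^{l\rho^2/4}+\epsilon(\rho). \tag{3.11}$$

By Lemma 2.1(a), the square of the contribution of these degrees is at most $\nu^2\,\mathbb E\Psi(\sigma^2|\theta|)$. The even moments of $\sqrt l\,\theta$ are at most the Gaussian ones, so $\mathbb E\theta^{12}e^{l\theta^2/4}\le Cl^{-6}$. The first term in (3.11) thus has mean at most $CSl^{-4}\le C\lambda^2S$, because $\lambda\ge1/(2l^2)$.

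For the second term, note that $1-\sigma^2|\theta|\ge\max(\eta^2,1-|\theta|)$. This yields
$$\mathbb E(1-\sigma^2|\theta|)^{-N/2}\le C^l\eta^{-m-2}\le C^le^{3c_3k}.$$
Indeed, the bound is immediate for $l\le2$. For $l\ge3$ the density of $\theta$ is at most $\sqrt l\,(1-t^2)^{(l-3)/2}$, so $\mathbb E(1-|\theta|)^{-(l-2)/2}\le C^l$. By the choice of $c_3$ we get $\mathbb E\,\epsilon(\sigma^2|\theta|)\le Ck^{-10}$, and the lemma follows. ∎

*Proof of Theorem 1.2.* Fix $c_0$ so small that all the preceding statements hold and $S_N\le N/8$ for $N\le c_0k$. The gap never exceeds $1$. So, by enlarging $C$, we may assume that $k$ is large and that $m/k$ is small; in particular $m\le c_0k/4$ and $\sigma\ge1/2$.

For $0\le i\le k-m$, let $H^{(i)}$ be the kernel of a matrix with $k-m$ independent rows, of which $i$ are standard Gaussian and the others are copies of $Y$. Then $H^{(k-m)}$ is Haar distributed.

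*Smoothing.* Realize $H^{(0)}$ as $\ker(\sigma A+\eta G)$. A unit vector $x\in H^{(0)}$ satisfies $|Ax|\le2\eta\|G\|$. Apply (2.6) with $t=\sqrt\eta$. With probability at least $1-Ce^{-ck}$, we have $s_{\min}(A^{\mathsf T})\ge\sqrt\eta\,m/(2\sqrt k)$ and $\|G\|\le3\sqrt k$. On this event $\dim H=m$ and
$$\operatorname{gap}(H,H^{(0)})\le C\sqrt\eta\,k/m\le Ce^{-ck/m}. \tag{3.12}$$

*Replacing one row.* Let $r=\lfloor4S_{2m}\rfloor$, so that $r\le m$. For $r<i\le k-m$ put
$$l=\min(i,\lfloor c_0k\rfloor-m),\qquad N=m+l.$$
Then $ci\le l\le i$. We also have $S_N\le l/4$. If $l\ge m$, this follows from $S_N\le N/8$. If $l<m$, it follows from $l=i>4S_{2m}\ge4S_N$.

From the matrix defining $H^{(i-1)}$, remove one copy of $Y$ and $l-1$ Gaussian rows. Let $V$ be the orthogonal complement of the rows that remain. For measurable $\Phi:\mathcal G_{k,m}\to[0,1]$, define $\bar\Phi$ and $\nu$ from the restriction of $\Phi$ to subspaces of $V$. Given $V$, the mean of $\Phi(H^{(i-1)})$ is $\mathbb E\bar\Phi(PY)$. Replacing the removed copy of $Y$ by a Gaussian row produces $H^{(i)}$ and changes this mean to $\mathbb E\bar\Phi(Pg)$. By Lemmas 3.2 and 3.4,
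$$|\mathbb E\Phi(H^{(i-1)})-\mathbb E\Phi(H^{(i)})|\le C\big(\sup_V\nu\big)\frac{m\sqrt N}{lk}\log\frac{ek}N+Ck^{-5}. \tag{3.13}$$

*Proof of* (ii). We may assume that $m\le\sqrt k$, and then $r=0$ because $k$ is large. Take $\Phi$ to be an indicator, and use $\nu\le1$ and $\sqrt N\le\sqrt m+\sqrt l$. Summing (3.13), the total variation distance between the law of $H^{(0)}$ and the Haar measure is at most
$$C\frac mk\sum_{i=1}^k\Big(\frac{\sqrt m}i+\frac1{\sqrt i}\Big)\log\frac{ek}i\le C\frac mk\big(\sqrt m\log^2k+\sqrt k\big)\le\frac{Cm}{\sqrt k}.$$
Gluing a maximal coupling to the coupling in (3.12) proves (ii).

*Proof of* (i). Let $\Phi$ be $1$-Lipschitz for the gap. After adding a constant, it takes values in $[0,1]$. Concentration on the orthogonal group [MS] gives $\nu\le C/\sqrt N$ for every $V$. Since $r+1\ge m^3/k^2$, summing (3.13) yields
$$|\mathbb E\Phi(H^{(r)})-\mathbb E\Phi(H^{(k-m)})|\le C\frac mk\log\frac{ek}m\sum_{r<i\le k}\frac1i\le C\frac mk\log^2\frac{ek}m. \tag{3.14}$$

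If $r\ge1$, we replace the first $r$ rows simultaneously. Let $V$ be the orthogonal complement of the other rows, so that $N=m+r\le2m$ and $S_N\le r$. Suppose that $V$ is regular. By (3.3) with $\rho=\sigma^2$ and the choice of $c_3$, the density $q$ of $z$ satisfies $\|q\|_{L_2(\gamma)}^2\le Ce^r$. Lemma 2.2 provides $N\times r$ matrices $Z$ and $G$ with $\mathbb E\|Z-G\|\le C\sqrt r$.

The gap between the ranges of $Z$ and $G$ is at most $\|Z-G\|/s_{\min}(G)$, and their orthogonal complements in $V$ have the same gap. Since $r\le m$, we have $s_{\min}(G)\ge\sqrt m/5$ with probability at least $1-e^{-cm}$ [DS, Theorem II.13]. Taking into account the conditioning in $z$ and the possibility that $V$ is not regular, we obtain
$$|\mathbb E\Phi(H^{(0)})-\mathbb E\Phi(H^{(r)})|\le C\sqrt{r/m}+e^{-cm}+re^{-ck}+k^{-10}\le C\sqrt{r/m}.$$
By the definition of $r$, this is at most $C(m/k)\log(ek/m)$.

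Combine this with (3.14). By Kantorovich–Rubinstein duality, $H^{(0)}$ can be coupled with a Haar distributed subspace with the expected gap claimed in (i). Gluing to the coupling in (3.12) adds at most $Ce^{-ck/m}\le Cm/k$. ∎

*Proof of Corollary 1.3.* Realize $H_0$ as the range of a Gaussian $k\times m$ matrix $G$. Let $a_k=\mathbb E|g|\in[c\sqrt k,\sqrt k]$, so that $\ell(E)=a_kM$. For $t\in S^{m-1}$ and $x=Gt/|Gt|$,
$$a_k\big|\,\|x\|_E-M\big|\le\big|\,\|Gt\|_E-\ell(E)\big|+\big|\,|Gt|-a_k\big|.$$
Theorem 1.1, applied to $E$ and to $\ell_2^k$, gives the first assertion for $H_0$. Every unit vector of $H$ is within $2\operatorname{gap}(H,H_0)$ of a unit vector of $H_0$, and the bound in Theorem 1.2(i) is at most $C\sqrt{m/k}$. This proves the first assertion for $H$. The second follows from Markov's inequality. ∎

*Proof of Corollary 1.4.* We have $\mathbb P(\dim H\ne m)\le\mathbb E\operatorname{gap}(H,H_0)\le C\sqrt{m/k}\le p/3$, since $\ell(E)\le\sqrt k$. For a fixed $H$ of dimension $m$, [JLPY, Theorem 1.1] gives
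$$\mathbb E\sup_{t\in T}\big|\,|P_H\Gamma t|-\sqrt m\big|\le C\ell_*(T).$$
So this supremum is at most $\varepsilon\sqrt m/3$ with probability at least $1-p/3$. Now apply Corollary 1.3, with $\varepsilon/3$ and $p/3$, to the vectors $P_H\Gamma t\in H$. ∎

*Proof of Corollary 1.5.* We may assume that $\varepsilon\sqrt m\ge4$. Realize $H_0$ as the row space of a Gaussian $m\times k$ matrix $G$. By Gordon's inequality [G2],
$$\inf_{t\in T}|Gt|\ge\sqrt m-1-\ell_*(T)-u$$
with probability at least $1-e^{-u^2/2}$. Take $u=\varepsilon\sqrt m/4$. If also $\|G\|\le3\sqrt k$, which fails with probability at most $e^{-k/2}$, then $|P_{H_0}t|\ge|Gt|/\|G\|\ge(\varepsilon/6)\sqrt{m/k}$ on $T$. Since
$$\operatorname{dist}(t,H^\perp)=|P_Ht|\ge|P_{H_0}t|-\operatorname{gap}(H,H_0),$$
the claim follows from Theorem 1.2(i) and Markov's inequality. ∎

*Remark 3.5:* For random signs, $H$ takes at most $2^{k(k-m)}$ values. By [Sz], a ball of radius $t$ for the gap has Haar measure at most $(Ct)^{m(k-m)}$ in $\mathcal G_{k,m}$. Hence, for every coupling and every $t<1$,
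$$\mathbb P\big(\operatorname{gap}(H,H_0)\le t\big)\le\big(Ct\,2^{k/m}\big)^{m(k-m)}.$$
This is the lower bound stated in the introduction. We do not know whether the rate in Theorem 1.2(i) is optimal.

We close with the case of $\ell_1^k$. For $1\le s\le k$, the set $T=\{x\in S^{k-1}:\|x\|_1\le\sqrt s\}$ satisfies $\ell_*(T)\le C\sqrt{s\log(ek/s)}$ (see [MPT]), and for $s<1$ it is empty. Put $\alpha=m/k$, and apply Corollary 1.5 with $s=cm/\log(e/\alpha)$ and $\varepsilon=1/2$. With probability at least $1-Ce^{-cm}-C\sqrt\alpha\log^2(e/\alpha)$, every $x$ in the span of $(1-\alpha)k$ random sign vectors satisfies
$$c\sqrt{\frac{\alpha}{\log(e/\alpha)}}\;|x|\le\frac{\|x\|_1}{\sqrt k}\le|x|.$$
This is the optimal distortion, found by Garnaev and Gluskin [GG] for Gaussian subspaces. The earlier estimates known to us for spans of sign vectors are exponential in $1/\alpha$ [LPRTV] or polynomial with a larger exponent [AFMS]; see also [RV3, Section 5]. Those estimates hold with probability tending to $1$ for fixed $\alpha$, whereas our probability bound approaches $1$ only when $\alpha$ is small and $m$ is large.

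## References

[ALSS] R. Adamczak, G. Lecué, Z. Shang and M. Strzelecka, *Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition*, arXiv:2610.24350.

[AFMS] S. Artstein-Avidan, O. Friedland, V. Milman and S. Sodin, *Polynomial bounds for large Bernoulli sections of $\ell_1^N$*, arXiv:math/0601369.

[Ba] F. Barthe, *On a reverse form of the Brascamp–Lieb inequality*, Inventiones Mathematicae **134** (1998), 335–361.

[BM] D. Bartl and S. Mendelson, *Optimal non-gaussian Dvoretzky–Milman embeddings*, arXiv:2309.12069.

[BT] J. Bourgain and L. Tzafriri, *Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis*, Israel Journal of Mathematics **57** (1987), 137–224.

[DS] K. Davidson and S. Szarek, *Local operator theory, random matrices and Banach spaces*, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, pp. 317–366.

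[DKS] I. Diakonikolas, D. Kane and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, Proceedings of FOCS, 2017.

[GG] A. Garnaev and E. Gluskin, *The widths of a Euclidean ball*, Doklady Akademii Nauk SSSR **277** (1984), 1048–1052.

[G1] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel Journal of Mathematics **50** (1985), 265–289.

[G2] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Mathematics 1317, Springer, 1988, pp. 84–106.

[J] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[JLPY] H. Jeong, X. Li, Y. Plan and Ö. Yılmaz, *Sub-Gaussian matrices on sets: optimal tail dependence and applications*, arXiv:2001.10631.

[KR] B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, Proceedings of STOC, 2011.

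[LPRTV] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin, *Random Euclidean embeddings in spaces of bounded volume ratio*, Comptes Rendus Mathématique **339** (2004), 33–38.

[M] S. Mendelson, *An isomorphic Dvoretzky–Milman theorem using general random ensembles*, arXiv:2010.14404.

[MPT] S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, *Reconstruction and subgaussian operators in asymptotic geometric analysis*, Geometric and Functional Analysis **17** (2007), 1248–1282.

[MT] S. Mendelson and N. Tomczak-Jaegermann, *A subgaussian embedding theorem*, Israel Journal of Mathematics **164** (2008), 349–364.

[MS] V. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics 1200, Springer, 1986.

[NV] H. Nguyen and V. Vu, *Normal vector of a random hyperplane*, arXiv:1604.04897.

[OT] S. Oymak and J. Tropp, *Universality laws for randomized dimension reduction, with applications*, Information and Inference **7** (2018), 337–446.

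[RV1] M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Advances in Mathematics **218** (2008), 600–633.

[RV2] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Communications on Pure and Applied Mathematics **62** (2009), 1707–1739.

[RV3] M. Rudelson and R. Vershynin, *Non-asymptotic theory of random matrices: extreme singular values*, arXiv:1003.2990.

[S] G. Schechtman, *Two observations regarding embedding subsets of Euclidean spaces in normed spaces*, Advances in Mathematics **200** (2006), 125–135.

[Sz] S. Szarek, *Nets of Grassmann manifold and orthogonal group*, in *Proceedings of Research Workshop on Banach Space Theory*, University of Iowa, 1982, pp. 169–185.

[Ta] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geometric and Functional Analysis **6** (1996), 587–600.

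[V] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
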